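# A logarithmic lower bound on step halving in the Newton–Noda iteration for saturable nonlinear Schrödinger equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton–Noda iteration (NNI) computes the positive ground state of a discretized saturable nonlinear Schrödinger equation. Its convergence theory uses damping parameters $\theta_k\in(0,1]$, although $\theta_k=1$ was always accepted in the original experiments. We show that the damping can be neither removed nor limited to a fixed number of halvings. Fix the five-point Laplacian on a grid of size at least $3\times3$. For every sufficiently large nonlinearity strength $\Gamma$, we construct a saturation profile with values in $[1,2]$ and an open set of positive initial vectors from which NNI stays away from the ground state for **every** choice of $\theta_k\in[\Gamma^{-\eta},1]$. Here $\eta>0$ depends only on the grid. Thus any rule that converges from these vectors must sometimes halve the step $\Omega(\log\Gamma)$ times, and we show that $O(\log\Gamma)$ halvings suffice. The same results hold for the Gross–Pitaevskii equation with a suitable potential. We also prove that, for a given irreducible nonsingular $M$-matrix, undamped NNI converges globally for all saturable nonlinearities if and only if the order of the matrix is at most two.

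## 1. Introduction

Ground states of the saturable nonlinear Schrödinger equation satisfy
$$-\Delta u+\Gamma\Big(1-\frac1{a(x)+u^2}\Big)u=\lambda u,\qquad \int u^2=1,$$
where $\Gamma>0$ and $a(x)>0$. Finite differences turn this equation into a nonlinear algebraic eigenvalue problem (NAEP)
$$\mathcal A(\mathbf u)\mathbf u=\lambda\mathbf u,\qquad \mathbf u^T\mathbf u=1,\qquad \mathcal A(\mathbf u)=A+\Gamma\operatorname{diag}\big(g(b_i+u_i^2)\big). \tag{1.1}$$
Here $A$ is an irreducible nonsingular $M$-matrix of order $n$, $b_i=a_i-1$, and $g(s)=s/(1+s)$. The choice $g(s)=s$ gives the discrete Gross–Pitaevskii equation with potential $\Gamma\mathbf b$. Sections 2–4 cover both choices.

Liu [9] proposed the Newton–Noda iteration for the saturable problem, building on the Noda iteration for matrices [11] and its extension to tensors [10]. The method takes a Newton step of length $\theta_k\in(0,1]$, normalizes, and recomputes $\lambda_k$ by Noda's formula. Liu proved that it preserves positivity. He also proved global and locally quadratic convergence under a rule for $\theta_k$ that forces a sufficient increase of $\lambda_k$, and suggested repeated halving as a practical substitute for that rule. No halving was needed in his test example, and he remarked that the theory may be conservative. The method was later applied to Gross–Pitaevskii equations [5, 6].

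Two known facts suggest that full steps might always work. The Noda iteration for a linear problem needs no damping. Moreover, for the Gross–Pitaevskii problem with $\lambda$ fixed and no normalization, undamped Newton iterates converge monotonically from a suitable large initial vector [3]. For the normalized problem, however, the global results in [2, 6, 7, 8, 9] all restrict the step size. These are sufficient conditions. We know of no earlier example in which NNI with full steps fails to converge.

In this paper, we prove that very small steps can be unavoidable. Our main result, Theorem 4.2, applies to every fixed $A$ satisfying a mild graph condition, which includes the usual discrete Laplacians. For large $\Gamma$ it gives $\mathbf b\in[0,1]^n$ and an open set to which NNI returns every 34 steps, whatever step sizes in $[\Gamma^{-\eta},1]$ are used. The steps may be chosen adaptively, and even with knowledge of the solution. No monotone or nonmonotone line search confined to this interval can therefore be globally convergent. Theorem 4.3 shows that the resulting bound on the number of halvings has the right order in $\Gamma$.

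The example has three potential wells. A Newton step overfills a nearly empty well, and normalization then drains the others. Two wells exchange the mass with decreasing amplitude and meanwhile drain the third. When their exchange has almost died out, the third well overshoots and restarts it. The coupling through $A$ limits how far a well can be drained, which erases the effect of earlier step sizes. We make this precise by following exponents of a small parameter. This device comes from tropical analysis, and was used for lower bounds on interior point methods in [1].

Section 2 recalls NNI and derives an identity for one step. Section 3 introduces the three-well problem. Section 4 proves the lower and upper bounds. Section 5 determines the matrices for which full steps always converge, and Section 6 concludes.

We write $\mathbf u_k$ for the $k$th iterate and $u_i$ for the $i$th entry of a vector $\mathbf u$. Inequalities between vectors are entrywise, $\circ$ is the entrywise product, and $\|\cdot\|$ is the 2-norm. Constants in $O(\cdot)$ depend only on $A$ in Sections 3 and 4. We use the standard fact that a $Z$-matrix $M$ with $M\mathbf u>0$ for some $\mathbf u>0$ is invertible, with $M^{-1}\ge0$ and $(M^{-1})_{ii}\ge1/M_{ii}$.

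## 2. The Newton–Noda iteration

It is convenient to divide (1.1) by $\Gamma$. Put $\varepsilon=1/\Gamma$. For a positive unit vector $\mathbf u$, define
$$V_i=\varepsilon A_{ii}+g(b_i+u_i^2),\qquad D_i=2u_i^2g'(b_i+u_i^2),$$
$$c_{ij}=\varepsilon|A_{ij}|\frac{u_j}{u_i}\quad(j\ne i),\qquad c_i=\sum_{j\ne i}c_{ij},$$
$$\mu_i=\frac{(\mathcal A(\mathbf u)\mathbf u)_i}{\Gamma u_i}=V_i-c_i,\qquad \nu=\min_i\mu_i,\qquad r_i=\mu_i-\nu .$$
Noda's approximate eigenvalue is $\lambda=\Gamma\nu$. The scaled Jacobian $J$ has off-diagonal entries $\varepsilon A_{ij}$ and diagonal entries
$$J_{ii}=V_i-\nu+D_i=r_i+c_i+D_i. \tag{2.1}$$

**Algorithm 2.1 (NNI [9]).** Given a positive unit vector $\mathbf u_0$, repeat the following for $k=0,1,\dots$, with $\mathbf u=\mathbf u_k$ and $\lambda_k=\Gamma\nu$.

1. Solve $J\Delta-\delta\mathbf u=-\mathbf r\circ\mathbf u$, $\ \mathbf u^T\Delta=0$.
2. Choose $\theta=\theta_k\in(0,1]$ and set $\mathbf w=\mathbf u+\theta\Delta$.
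3. Set $\mathbf u_{k+1}=\mathbf w/\|\mathbf w\|$.

A superscript $+$ marks a quantity evaluated at $\mathbf u_{k+1}$. We write
$$y_i=1+\Delta_i/u_i,\qquad z_i=w_i/u_i=1-\theta+\theta y_i$$
for the growth factors of the full and the damped step. The positivity assertions in the next lemma are due to Liu [9].

**Lemma 2.1.** *We have $J^{-1}\ge0$, $\mathbf y>0$, $\sum_iu_i^2y_i=1$, and*
$$0\le\delta=\frac{\mathbf u^TJ^{-1}(\mathbf r\circ\mathbf u)}{\mathbf u^TJ^{-1}\mathbf u}\le\max_ir_i, \tag{2.2}$$
$$(r_i+D_i)y_i+\sum_{j\ne i}c_{ij}(y_i-y_j)=\delta+D_i. \tag{2.3}$$
*Moreover,*
$$\mu_i^+=\nu+h_i+R_i, \tag{2.4}$$
*where*
$$h_i=\frac{(1-\theta)r_i+\theta\delta}{z_i},\qquad R_i=V_i^+-V_i-D_i\Big(1-\frac1{z_i}\Big).$$

*Proof.* Since $(J\mathbf u)_i=(r_i+D_i)u_i>0$, we have $J^{-1}\ge0$. The condition $\mathbf u^T\Delta=0$ gives (2.2) and $\sum u_i^2y_i=1$. Next, $(J(\mathbf u+\Delta))_i=(\delta+D_i)u_i>0$, which gives (2.3) and $\mathbf y>0$. Finally,
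$$V_i-\nu+D_i-c_i^+=\frac{(J\mathbf w)_i}{w_i}=h_i+\frac{D_i}{z_i},$$
and (2.4) follows from $\mu_i^+=V_i^+-c_i^+$. ∎

Equation (2.3) contains a maximum principle:
$$(r_i+D_i)y_i\le\delta+D_i\qquad\text{if } y_i=\max_jy_j. \tag{2.5}$$

NAEP (1.1) has a positive solution $(\mathbf u_*,\lambda_*)$ [6, 9], and it is unique. Indeed, let $\mathbf u\ne\mathbf v$ be positive unit solutions. At an index maximizing $v_i/u_i$ we have $v_i>u_i$ and $c_i(\mathbf v)\le c_i(\mathbf u)$. Hence $\mathbf v$ has the strictly larger eigenvalue. Exchanging $\mathbf u$ and $\mathbf v$ gives a contradiction.

## 3. Some basic properties of a three-well problem

We impose the following condition on $A$.

> **(G)** The zero pattern of $A$ is symmetric, and its graph has a vertex of degree at least two that is at distance three from another vertex.

It holds for the three-point Laplacian with $n\ge5$ and for the five-point Laplacian on every grid of size at least $3\times3$.

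Label the vertices so that $1,2,4,3$ is a shortest path from $1$ to $3$, and $5$ is another neighbor of $1$. We call $1,2,3$ the *wells* and $B=\{4,\dots,n\}$ the *barrier*. For small $t>0$, set
$$\Gamma=t^{-162},\qquad b_1=0,\quad b_2=t^7,\quad b_3=t^3,\quad b_j=1\quad(j\in B). \tag{3.1}$$
For $j\in B$, let
$$F_j(\mathbf u)=\sum_{i=1}^3\varepsilon^{\operatorname{dist}(i,j)}u_i .$$

**Lemma 3.1.** *As $t\to0$, we have $\mathbf u_*\to3^{-1/2}(1,1,1,0,\dots,0)^T$ and $\lambda_*/\Gamma\to g(1/3)\ge1/4$.*

*Proof.* At a largest entry of $\mathbf u_*$ we have $c_i=O(\varepsilon)$, so $\lambda_*/\Gamma$ is bounded. Let $(\bar{\mathbf u},\bar\nu,\bar{\mathbf b})$ be a limit point of $(\mathbf u_*,\lambda_*/\Gamma,\mathbf b)$. Then $g(\bar b_i+\bar u_i^2)\ge\bar\nu$ for all $i$, with equality if $\bar u_i>0$. Hence $\bar\nu>0$, and $\bar u_1,\bar u_2,\bar u_3$ are positive and equal. It follows that $\bar\nu\le g(1/3)<g(1)$, so $\bar{\mathbf u}$ vanishes on $B$. ∎

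### 3.1. The exponents of one step

We work along a sequence $t\to0$, on which all quantities may depend. For $f_2>0$, we write

- $f_1\lesssim f_2$ if $f_1\le t^{-o(1)}f_2$;
- $f_1\approx f_2$ if $f_1=t^{o(1)}f_2$;
- $f_1\ll f_2$ if $f_1\lesssim t^\alpha f_2$ for some fixed $\alpha>0$.

Up to constant factors, $D_i$ equals $u_i^2$ and $V_i$ equals $\varepsilon+b_i+u_i^2$.

**Lemma 3.2.** *Suppose that $\theta\approx1$, $|\nu|\ll1$, and $u_j\ll1$ for $j\in B$. Suppose also that $u_i\approx t^{d_i}$ and $J_{ii}\approx t^{\zeta_i}$ for $i=1,2,3$, where $\zeta_i\ge0$, $\zeta_1+\zeta_2<324$ and $\zeta_3<324$. Then the following hold.*

*(i) $\delta\approx1$. For all $j$, $\ z_j\approx y_j\gtrsim1$, $\ h_j\approx1/z_j$, and $|R_j|\lesssim u_j^2+(u_j^+)^2$.*

*(ii) $w_j\approx u_j+F_j(\mathbf w)$ for $j\in B$.*

*(iii) $z_j\le\max\{1,z_1,z_2,z_3\}+O(1)$ for $j\in B$.*

*(iv) At the wells, $w_i\approx t^{e_i}$ and $u_i^+\approx t^{d_i^+}$, where the exponents are uniquely determined by*
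$$e_i=\min\Big\{d_i,\ \min_{l\le3,\ l\ne i}\big(162\operatorname{dist}(i,l)+e_l\big)\Big\}-\zeta_i,\qquad d_i^+=e_i-\min_le_l. \tag{3.2}$$

*Proof.* All $r_j$, $c_j$ and $J_{jj}$ are $O(1)$, and $J_{jj}\ge1/3$ on $B$. The bound on $c_j$ gives
$$\varepsilon^{\operatorname{dist}(j,l)}u_l=O(u_j)\qquad\text{for all } j,l. \tag{3.3}$$

(i) By (2.2), $\delta=O(1)$. At a largest entry $u_l$ we have $c_l=O(\varepsilon)$, so $r_l$ is bounded away from zero. The numerator in (2.2) is at least $u_l^2r_l/J_{ll}$, and so is also bounded away from zero.

Let $Q$ be the diagonal part of $J$. The assumptions on the $\zeta_i$ imply $Q^{-1/2}JQ^{-1/2}\to I$. Therefore
$$\mathbf u^TJ^{-1}\mathbf u\le2\sum_j\frac{u_j^2}{J_{jj}}\le2\sum_j\frac{u_j^2}{D_j}=O(1),$$
and $\delta\approx1$. The vector $\hat{\mathbf w}=\mathbf u\circ\mathbf y$ satisfies
$$J_{jj}\hat w_j=(\delta+D_j)u_j+\varepsilon\sum_{l\ne j}|A_{jl}|\hat w_l. \tag{3.4}$$
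Thus $y_j\gtrsim1$, and the other assertions of (i) follow from the definitions.

(ii) Equation (3.4) gives $\hat w_j\gtrsim\varepsilon^{\operatorname{dist}(j,l)}\hat w_l$, which proves the lower bound. Let $J_B$ be the principal submatrix of $J$ on $B$. Its Neumann series gives $(J_B^{-1})_{jl}=O(\varepsilon^{\operatorname{dist}(j,l)})$. By (3.3),
$$(J_B^{-1}\mathbf u_B)_j=O(u_j). \tag{3.5}$$
Solving the barrier rows of (3.4) now yields $\hat w_j=O(u_j+F_j(\hat{\mathbf w}))$.

(iii) Put $Y=\max\{1,y_1,y_2,y_3\}$ and $\mathbf v=\hat{\mathbf w}-Y\mathbf u$. Then $J\mathbf v\le\delta\mathbf u$, and $v_i\le0$ at the wells. Hence $J_B\mathbf v_B\le\delta\mathbf u_B$. By (3.5), $y_j\le Y+O(1)$, which implies (iii).

(iv) Substitute (ii) into the well rows of (3.4) and use (3.3). The term $O(\varepsilon^2\hat w_i)$ can be absorbed on the left, since $\varepsilon^2\ll J_{ii}$. We obtain
$$J_{ii}w_i\approx u_i+\sum_{l\le3,\ l\ne i}\varepsilon^{\operatorname{dist}(i,l)}w_l .$$
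Since $\zeta_i+\zeta_l<324\operatorname{dist}(i,l)$, the product of the coefficients $\varepsilon^{\operatorname{dist}(i,l)}/J_{ii}$ around any cycle of wells is $\ll1$. The solution of this $3\times3$ system is therefore dominated by paths without repeated wells. Its exponents solve the shortest-path equations (3.2), which have a unique solution because all cycles have positive weight. Finally, $\|\mathbf w\|\ge1$ and (ii) give $\|\mathbf w\|\approx\max_{i\le3}w_i$. ∎

### 3.2. A cycle of exponents

Let $102\le p\le q\le105$ and $x=162+q-2p\in[57,63]$. For $m=0,\dots,6$, put $s=50-7m$ and
$$(x_0,\dots,x_6)=(x-12,\ x+79,\ x+156,\ x+219,\ x+268,\ 336,\ 329),$$
$$x_m'=\min\{x_m+s,324\}-3.$$
Table 1 lists the exponents that NNI will be shown to follow. In each row, the *leading well* $\ell$ is the one with the largest $\zeta_i$. A star marks a row in which $\ell$ has just increased.

**Table 1.** The three middle rows are repeated for $m=0,\dots,6$.

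| $k$ | $(d_1,d_2,d_3)$ | $(\zeta_1,\zeta_2,\zeta_3)$ | $\ell$ |
|---|---|---|---|
| $0$ | $(p,q,0)$ | $(162+q-p,7,0)$ | 1 |
| $1^*$ | $(0,155,x)$ | $(0,7,3)$ | 2 |
| $2$ | $(0,148,x-3)$ | $(0,14,3)$ | 2 |
| $3$ | $(0,134,x-6)$ | $(0,28,3)$ | 2 |
| $4$ | $(0,106,x-9)$ | $(0,56,3)$ | 2 |
| $5+3m$ | $(0,s,x_m)$ | $(0,2s,3)$ | 2 |
| $6+3m$ | $(s,0,x_m')$ | $(2s,0,3)$ | 1 |
| $(7+3m)^*$ | $(0,s,x_m'+s-3)$ | $(0,7,3)$ | 2 |
| $26^*$ | $(0,1,322)$ | $(0,2,3)$ | 3 |
| $27$ | $(1,0,320)$ | $(2,0,4)$ | 3 |
| $28$ | $(0,1,317)$ | $(0,2,8)$ | 3 |
| $29$ | $(1,0,310)$ | $(2,0,14)$ | 3 |
| $30$ | $(0,1,297)$ | $(0,2,28)$ | 3 |
| $31$ | $(1,0,270)$ | $(2,0,54)$ | 3 |
| $32$ | $(0,1,217)$ | $(0,2,108)$ | 3 |
| $33$ | $(1,0,110)$ | $(2,0,214)$ | 3 |
| $34$ | $(103,104,0)$ | $(163,7,0)$ | 1 |

**Lemma 3.3.** *Applied to row $k\le33$, formula (3.2) gives the exponents $d_i$ of row $k+1$.*

*Proof.* In row $0$ we have $e_1=-x$ and $e_3=0$. Since $162-x=2p-q\le q$, we have $e_2=155-x$. In rows $1$–$4$ and $26$–$33$, the solution is $e_i=d_i-\zeta_i$. In rows $5+3m$, $6+3m$ and $7+3m$, it is respectively
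$$(0,-s,x_m'-s),\qquad(-s,0,x_m'-3),\qquad\big(0,\ s-7,\ \min\{x_m+2s-9,\ 314+s\}\big).$$
The last minimum equals $x_{m+1}$ for $m\le5$, and $322$ for $m=6$. ∎

The last row does not depend on $(p,q)$ and lies strictly inside the range allowed in the first row. This is what prevents the effects of the step sizes from accumulating.

## 4. Nonconvergence analysis

### 4.1. A trapping region for NNI

Assume (G) and (3.1). Let $\mathcal U_t$ be the set of positive unit vectors satisfying
$$t^{105}<u_2<u_1<t^{102},\qquad u_j<t^{-1}F_j(\mathbf u)\ \text{ and }\ \mu_j>t^4\quad(j\in B).$$
This set is open in the unit sphere. To see that it is nonempty for small $t$, take $(u_1,u_2,u_3)=(t^{103},t^{104},1)$ and $u_j=\sum_{i\le3}(K\varepsilon)^{\operatorname{dist}(i,j)}u_i$ on $B$, and normalize. Then $c_j=O(1/K)$ on $B$, so $\mu_j>1/4$ if the constant $K$ is large enough.

**Lemma 4.1.** *Along a sequence $t\to0$, let $\mathbf u_0\in\mathcal U_t$ have first entries $u_1\approx t^p$ and $u_2\approx t^q$, and let $\theta_0,\dots,\theta_{33}\approx1$. Then, for $0\le k\le34$, the iterate $\mathbf u=\mathbf u_k$ and row $k$ of Table 1 satisfy:*

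*(a) $u_i\approx t^{d_i}$ for $i=1,2,3$;*

*(b) $u_j\lesssim t^{-1}F_j(\mathbf u)$ on $B$, and $u_j\approx F_j(\mathbf u)$ on $B$ if $k\ge2$;*

*(c) $|\nu|\ll V_\ell$ in starred rows, and $V_\ell-\nu\lesssim t^{\zeta_\ell}$ in the other rows.*

*Moreover, $\mathbf u_{34}\in\mathcal U_t$ for all sufficiently small $t$ in the sequence.*

*Proof.* We first record some consequences of (a) and (b). They give $u_j\lesssim t^{161}$ on $B$, and
$$V_1\approx t^{162}+t^{2d_1},\qquad V_2\approx t^7+t^{2d_2},\qquad V_3\approx t^3+t^{2d_3}.$$
For $k\ge2$, they also give
$$c_i\approx\varepsilon^2+\sum_{l\le3,\ l\ne i}\varepsilon^{\operatorname{dist}(i,l)}\,t^{d_l-d_i}\qquad(i=1,2,3).$$
For $k\le1$, the barrier contributes $\lesssim t^{323-d_i}$ to $c_i$. Comparison with Table 1 shows the following.

- **(T1)** If $i\ne\ell$ is a well, then $V_i\approx t^{\zeta_i}\gg V_\ell$. Also $c_i\ll V_i$, unless $i=3$ and $d_3\ge321$.
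- **(T2)** In starred rows, $V_\ell\approx t^{\zeta_\ell}$. In the other rows, $c_\ell+D_\ell\approx t^{\zeta_\ell}$.

If (c) also holds, then $|\nu|\ll V_i$ for the wells $i\ne\ell$. Hence (2.1), (T1) and (T2) give $J_{ii}\approx t^{\zeta_i}$ at all three wells, and Lemma 3.2 applies.

We now use induction on $k$. For $k=0$, (a) and (b) follow from the definition of $\mathcal U_t$. By (T1) and the condition $\mu_j>t^4$, we have $\nu=\mu_1$. Thus $V_1-\nu=c_1$, which gives (c).

Assume (a)–(c) through row $k\le33$. Lemmas 3.2 and 3.3 give (a) in row $k+1$. Let $N$ be the product of the norms $\|\mathbf w\|$ in steps $0,\dots,k$. By Lemma 3.2(i) and (ii),
$$u_j^+\approx(\mathbf u_0)_j/N+F_j(\mathbf u^+)\qquad(j\in B).$$
For each well, the product of its factors $z_i$ in the first two steps is $\gtrsim t^{-3}$, and every factor is $\gtrsim1$. This proves (b) in row $k+1$. In particular, (T1) and (T2) hold in that row.

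It remains to prove (c). Call a vertex $j$ *remote* if $j\in B$, or if $j=3$ and $d_3^+\ge321$. A remote vertex has $u_j,u_j^+\lesssim t^{161}$, so $|R_j|\lesssim t^{322}$. Table 1 and Lemma 3.2(iii) give $z_j\lesssim t^{-214}$ for all $j$. Hence (2.4) yields
$$\mu_j^+-\nu\approx1/z_j>0\qquad\text{for remote } j. \tag{4.1}$$
By (T1), every vertex $i\ne\ell^+$ that is not remote satisfies
$$\mu_i^+\approx V_i^+\gg V_{\ell^+}^+. \tag{4.2}$$
There are three cases.

**Case 1: the leading index increases** ($k=0$, $k=6+3m$, or $k=25$). By (c) in row $k$, $|\nu|\ll t^7$.

We first bound $\nu^+$ from below. Relations (4.1) and (4.2) cover all vertices except possibly the new leading well. For $k=25$, that well is remote. For $k=6+3m$, it has $c_2^+\approx t^{162-s}\ll V_2^+$, so $\mu_2^+>0$. For $k=0$, it has $|R_2|\lesssim t^{204}$. In all cases, $\nu^+\ge-|\nu|-t^{200}$.

For the upper bound, suppose first that $k\ne25$. Then $z_5\gtrsim\varepsilon w_1/u_5\gtrsim t^{-8}$, so (4.1) gives $\nu^+-\nu\lesssim t^8$. Thus $|\nu^+|\ll t^7\approx V_2^+$. For $k=25$ we have $z_3\approx t^{-4}$, and (4.1) gives $|\nu^+|\ll t^3\approx V_3^+$.

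**Case 2: the leading index decreases** ($k=5+3m$ or $k=33$). Here $t^{\zeta_\ell}\ll V_\ell$, so $\nu\approx V_\ell\gtrsim t^7$. On the other hand, $V_1^+\lesssim t^{16}$. By (4.1) and (4.2), $\nu^+=\mu_1^+$. Thus $V_1^+-\nu^+=c_1^+$, and (T2) gives (c).

**Case 3: the leading index is unchanged.** Write $\zeta=\zeta_\ell$ and $\zeta^+=\zeta_\ell^+$. The solutions in Lemma 3.3 show that $z_\ell\approx t^{-\zeta}$ and that $z_i\ll z_\ell$ at the other wells. Since $d_\ell^+<d_\ell$, (T2) gives $c_\ell^++|R_\ell|\lesssim t^{\zeta^+}$. By (2.4),
$$V_\ell^+-\mu_j^+=c_\ell^++R_\ell-R_j+h_\ell-h_j .$$
In view of (4.2), it is enough to show that
$$h_\ell-h_j\lesssim t^{\zeta^+}\qquad\text{for remote } j. \tag{4.3}$$

If $z_j\ll z_\ell$, then $h_j>h_\ell$ and (4.3) holds. We may therefore assume $j\in B$. By Lemma 3.2(iii), $z_j\le z_\ell+C$ for a constant $C$. Since $r_\ell\le J_{\ell\ell}\approx t^\zeta$,
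$$h_\ell-h_j\le\frac{r_\ell}{z_\ell}+\delta\Big(\frac1{z_\ell}-\frac1{z_\ell+C}\Big)\lesssim t^{2\zeta}.$$
This proves (4.3) whenever $\zeta^+\le2\zeta$, which covers $1\le k\le4$ and $26\le k\le32$.

The remaining rows are $k=7+3m$ with $m\le5$. In these rows,
$$z_1\approx1,\qquad z_2\approx t^{-7},\qquad z_3\lesssim t^{-4},\qquad z_j\approx F_j(\mathbf w)/F_j(\mathbf u)\quad(j\in B).$$
Thus each $j\in B$ satisfies either $z_j\ll z_2$ or $u_j\approx\varepsilon^{\operatorname{dist}(j,2)}u_2$. Consider a vertex of the second kind, and mark the preceding step by a superscript $-$. Applying (3.3) to $\mathbf u_{k-1}$ gives $z_j^-\lesssim z_2^-\approx1$. Relation (4.1) for that step then gives $\mu_j\approx1$. Hence $r_j\approx1\gg r_2$.

We have $\max_iy_i\ge y_2\approx t^{-7}$. By (2.5), this maximum cannot be attained at a vertex with $r_j\approx1$. Every remaining vertex other than $2$ has $y_j\ll y_2$. The maximum is therefore attained at vertex $2$. Vertices of the second kind consequently have $z_j\le z_2$ and $r_j>r_2$, so $h_j\ge h_2$. This proves (4.3) and completes the induction.

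Finally, $\mathbf u_{34}$ has $u_1\approx t^{103}$, $u_2\approx t^{104}$, and $u_j\approx F_j(\mathbf u)$ on $B$. By Case 2 with $k=33$, it also has $\mu_j\gtrsim t^3$ on $B$. Thus it belongs to $\mathcal U_t$. ∎

We can now prove the main result.

**Theorem 4.2.** *Let $A$ be an irreducible nonsingular $M$-matrix satisfying* (G)*, and let $g(s)=s/(1+s)$ or $g(s)=s$. There are constants $\eta>0$ and $\Gamma_0$, depending only on $A$, with the following property. For every $\Gamma\ge\Gamma_0$, there are $\mathbf b\in[0,1]^n$ and a nonempty open set $\mathcal U$ of positive unit vectors such that, if $\mathbf u_0\in\mathcal U$ and $\Gamma^{-\eta}\le\theta_k\le1$ for all $k$, then*
$$\|\mathbf u_k-\mathbf u_*\|\ge0.9,\qquad -\Gamma\le\lambda_k\le\lambda_*-\Gamma/5 \tag{4.4}$$
*for all $k\ge0$.*

*Proof.* Use (3.1) and $\mathcal U=\mathcal U_t$. We claim that, for some $\eta>0$ and all small $t$, every run from $\mathcal U_t$ with $\theta_0,\dots,\theta_{33}\in[\Gamma^{-\eta},1]$ satisfies (4.4) for $k\le33$ and has $\mathbf u_{34}\in\mathcal U_t$.

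Otherwise, there is a sequence of failing runs with $t\to0$ and $\eta\to0$. Along it, $\theta_k\approx1$. After passing to a subsequence, the initial vectors have $u_1\approx t^p$ and $u_2\approx t^q$ with $102\le p\le q\le105$. By Lemma 4.1, these runs eventually return to $\mathcal U_t$. The same lemma shows that $\lambda_k/\Gamma\to0$ and that each $\mathbf u_k$ tends to the coordinate vector of one well. Lemma 3.1 then gives (4.4), since $\sqrt{2-2/\sqrt3}>0.9$. This contradiction proves the claim.

Applying the claim to successive blocks of 34 steps proves the theorem. ∎

**Remark 1.** Theorem 4.2 is consistent with the convergence theorem of [9]. The rule analyzed there keeps $\theta_k$ above a constant $\xi$ that depends on the problem and the initial vector. Theorem 4.2 shows that any convergent rule has $\inf_k\theta_k<\Gamma^{-\eta}$ on $\mathcal U$, even though $1\le a_i\le2$.

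### 4.2. The number of halvings

The next result is a quantitative version of the sufficient-increase argument in [9].

**Theorem 4.3.** *Let $A$ be an irreducible nonsingular $M$-matrix whose directed graph has diameter $L$. Let $\Gamma\ge1$, $\mathbf b\in[0,1]^n$ and $\lambda_0\ge-\Gamma$. Choose $\theta_k$ as the first of $1,\frac12,\frac14,\dots$ for which*
$$\nu^+-\nu\ge\theta\delta/4. \tag{4.5}$$
*Then each iteration uses at most $8L\log_2\Gamma+O(1)$ halvings, and $\mathbf u_k\to\mathbf u_*$.*

*Proof.* By induction, $\nu\ge-1$. Thus $c_i$, $r_i$ and $\delta$ are $O(1)$. As in (3.3), $P=\min_iu_i^2$ satisfies $1/P=O(\Gamma^{2L})$. By (2.5), $\max_iy_i-1=O(\delta/P)$. Since $\sum u_i^2(y_i-1)=0$,
$$\max_i|y_i-1|=O(\delta/P^2). \tag{4.6}$$

Put $\sigma=\max_i|z_i-1|=O(\theta\delta/P^2)$. We have $1\le\|\mathbf w\|^2\le1+\sigma^2$. If $\sigma\le1/2$, Taylor's theorem therefore gives $R_i=O(\sigma^2)$, and (2.4) yields
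$$\nu^+-\nu\ge\theta\delta/2-O(\theta^2\delta^2/P^4).$$
Hence (4.5) holds for all $\theta\le\kappa\Gamma^{-8L}$, where $\kappa>0$ depends only on $A$. This bounds the number of halvings.

The values of $\nu$ are bounded above and the $\theta_k$ are bounded below, so (4.5) gives $\delta\to0$. By (4.6) and (2.3), $\mathbf r\to0$. Every limit point of the iterates is thus a positive solution, and equals $\mathbf u_*$. ∎

Let $H(\Gamma)$ be the least integer $H$ with the following property: for every $\mathbf b\in[0,1]^n$ and every initial vector with $\lambda_0\ge-\Gamma$, some choice of $\theta_k\in\{1,\frac12,\dots,2^{-H}\}$ makes NNI converge to $\mathbf u_*$. Theorems 4.2 and 4.3 determine its order.

**Corollary 4.4.** *For fixed $A$ satisfying* (G)*, we have $H(\Gamma)=\Theta(\log\Gamma)$ as $\Gamma\to\infty$.*

## 5. Convergence with a constant step

In this section, $g(s)=s/(1+s)$, the vector $\mathbf a>0$ is arbitrary, and (G) is not assumed. The case $n=1$ is trivial.

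### 5.1. Matrices of order two

The next proof adapts the classical principle that an interval iteration without two-cycles converges [4].

**Theorem 5.1.** *Let $n=2$, $\mathbf a>0$, $\Gamma>0$ and $\inf_k\theta_k>0$. Then NNI converges to $\mathbf u_*$ from every positive unit vector.*

*Proof.* Put $\rho=u_1/u_2$ and $G(\rho)=\mu_1-\mu_2$. Substituting $u_1^2=\rho^2/(1+\rho^2)$ and $u_2^2=1/(1+\rho^2)$ shows that $G$ is a constant plus a positive combination of
$$\rho,\qquad-1/\rho,\qquad\text{and two functions }\ \rho^2/(\alpha+\rho^2)\ \text{ with }\alpha>0. \tag{5.1}$$
Thus $G$ increases and has a single zero $\rho_*$. Set
$$S(\rho)=\rho G'(\rho)=u_2^2D_1+u_1^2D_2+c_1+c_2 .$$
Subtracting the two equations (2.3) and using $u_1^2y_1+u_2^2y_2=1$, we get $(y_1-y_2)S=r_2y_2-r_1y_1$. The full step therefore maps $\rho$ to
$$f(\rho)=\begin{cases}\rho\,(1+|G|/S),&\rho\le\rho_*,\\ \rho/(1+|G|/S),&\rho\ge\rho_*.\end{cases}$$
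A damped step lands between $\rho$ and $f(\rho)$. The ratio $|G|/S$ is bounded, so the iterates $\rho_k$ stay in a compact subset of $(0,\infty)$.

Let $\sigma=\tau\rho$ with $\tau>1$. Each function $\varphi$ in (5.1) satisfies
$$\varphi(\sigma)-\varphi(\rho)\le(\tau-1)\sqrt{\rho\varphi'(\rho)\,\sigma\varphi'(\sigma)}.$$
Indeed, the left side divided by the square root is $(\tau-1)/\sqrt\tau$ for the first two functions, and $(\tau-\tau^{-1})/2$ for the others. It follows that
$$G(\sigma)-G(\rho)\le\tfrac12(\tau-1)\big(S(\rho)+S(\sigma)\big). \tag{5.2}$$
Consequently,
$$\rho\le\rho_*\le\sigma,\quad f(\rho)\ge\sigma,\quad f(\sigma)\le\rho\quad\Longrightarrow\quad\rho=\sigma=\rho_*. \tag{5.3}$$
For if $\rho<\sigma$, these conditions give $|G|\ge(\tau-1)S$ at both points, contrary to (5.2).

If $\rho_k$ eventually stays on one side of $\rho_*$, it is eventually monotone. Its limit is then $\rho_*$, because $\inf\theta_k>0$. Otherwise, it crosses $\rho_*$ infinitely often, and each excursion is farthest from $\rho_*$ at its first term. There are then limit points $\rho\le\rho_*\le\sigma$ with
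$$f(\rho)\ge\limsup\rho_k\ge\sigma,\qquad f(\sigma)\le\liminf\rho_k\le\rho.$$
By (5.3), $\rho_k\to\rho_*$. ∎

### 5.2. Matrices of order at least three

**Theorem 5.2.** *Let $A$ be any irreducible nonsingular $M$-matrix of order $n\ge3$, and let $\theta\in(0,1]$. There is $\mathbf a>0$ such that, for all sufficiently large $\Gamma$, NNI with $\theta_k\equiv\theta$ has an orbit of period five.*

*Proof.* Here $t$ is a small parameter independent of $\Gamma$. Let $a_i=t^8(1+\beta_i)$, where $\beta_1=0$, $\beta_2=t^2$, and $\beta_i=2t^2$ for $i\ge3$.

As $\Gamma\to\infty$, the iteration map converges, uniformly on compact sets of positive unit vectors, to the map with $\varepsilon=0$. For that map, $y_i=(\delta+D_i)/(r_i+D_i)$, and $\delta$ is the mean of the $r_i$ with weights $u_i^2/(r_i+D_i)$. The map is unchanged if we multiply all $V_i$ and $D_i$ by $t^8$ and add a common constant to the $V_i$. We may thus take
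$$V_i=g(\beta_i+\xi_i),\qquad D_i=2\xi_ig'(\beta_i+\xi_i),\qquad \xi_i=u_i^2/t^8.$$

Write $u_i=t^{d_i}$. Call an entry *large* if $d_i\le2$ and *small* if $d_i\ge6$. Suppose that every entry is large or small, and that both kinds occur. As $t\to0$, large entries have $r_i\to1$ and $D_i\to0$. Small entries have weights at most $u_i^2/D_i=O(t^8)$. Hence $\delta\to1$.

Among the small entries, those with the least $\beta_i$ have $0\le r_i\le\xi_i$. The other small entries have $r_i$ of order $t^2$. Up to a uniform error $O(1/|\log t|)$, one step therefore acts by
$$d_i\mapsto\begin{cases}d_i&\text{for large entries},\\ 8-d_i&\text{for small entries with the least }\beta_i,\\ d_i-2&\text{for the other small entries},\end{cases}$$
followed by subtraction of the minimum. With $d_3=\dots=d_n$, this rule has the cycle
$$(16,17,0)\to(0,23,8)\to(15,0,21)\to(0,7,26)\to(0,1,24)\to(16,17,0). \tag{5.4}$$

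To show that the cycle persists, use the coordinates $X=(P,Q,x_4,\dots,x_n)$, where
$$P=d_1-d_3-16,\qquad Q=d_2-d_3-17,\qquad x_j=d_j-d_3.$$
Put $\omega=\min\{0,x_4,\dots,x_n\}$. Composing the five steps near $X=0$ gives
$$\Phi(X)=(3P+2Q-6\omega,\ 2P+Q-4\omega,\ -x_4,\dots,-x_n).$$
The map
$$X-\Phi(X)=(-2P-2Q+6\omega,\ -2P+4\omega,\ 2x_4,\dots,2x_n)$$
has a Lipschitz inverse that fixes $0$: solve first for the $x_j$, then for $P$, and then for $Q$.

Fix a small closed ball about $0$. On it, five steps of NNI define a map $\Phi+E$ with $E$ continuous. We can make $\sup\|E\|$ arbitrarily small by first taking $t$ small and then $\Gamma$ large. The map $X\mapsto(\mathrm{id}-\Phi)^{-1}(E(X))$ then sends the ball into itself. Brouwer's theorem gives a fixed point of $\Phi+E$. Its orbit is close to (5.4), so its period is five. ∎

**Corollary 5.3.** *Let $A$ be an irreducible nonsingular $M$-matrix of order $n$. NNI with $\theta_k\equiv1$ converges to $\mathbf u_*$ for all $\mathbf a>0$, all $\Gamma>0$ and all positive unit initial vectors if and only if $n\le2$.*

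## 6. Conclusion

Damping is an essential part of the Newton–Noda iteration. Full steps can cycle for every irreducible nonsingular $M$-matrix of order at least three. For a fixed matrix satisfying (G), no cap on the number of halvings that is independent of $\Gamma$ ensures global convergence, whatever test is used to accept a step. For $\mathbf b\in[0,1]^n$ and $\lambda_0\ge-\Gamma$, the smallest sufficient cap has order $\log\Gamma$.

These are worst-case results in exact arithmetic. We have not estimated $\eta$ or $\Gamma_0$, and the trapping region does not contain the constant initial vector used in the experiments of [9]. We also leave open whether unlimited halving with the plain test $\lambda_{k+1}>\lambda_k$ always converges, since Theorem 4.3 uses the stronger test (4.5).
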